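# Shortest Successful Call Sequences in Dynamic Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic gossip, two agents in a call share all their secrets and all their telephone numbers. Under the protocol LNS, an agent may call only those whose number she has and whose secret she lacks. Van Ditmarsch, van Eijck, Pardo, Ramezanian and Schwarzentruber proved that LNS can spread all secrets on a weakly connected initial gossip graph unless that graph is a bush or a double bush. Their call sequences can have quadratic length. We determine the length of a shortest successful LNS sequence on every graph that has one. For $n\ge2$ agents it is $2n-4$ if the graph has one of two kinds of partition, called a ring and a kite, and $2n-3$ otherwise. A successful sequence of $2n-3$ calls can be found in polynomial time whenever success is possible. If no terminal is a cut node, the condition for $2n-4$ reduces to a condition on the arcs across a single cut.

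## 1 Introduction

**The number of calls.** Each of $n$ agents has a secret, and in a call the two participants tell each other every secret they know. If anyone can call anyone and $n\ge4$, then $2n-4$ calls are necessary and sufficient for all to learn all secrets [2, 8, 13]. On a fixed connected undirected network, $2n-3$ calls suffice [9], and $2n-4$ suffice exactly when the network contains a four-cycle [3, 10]. Labahn [11] described the structure of the schemes with $2n-4$ calls. A recent account of his method is given in [4].

**Dynamic gossip and LNS.** In dynamic gossip [5] the network is directed, and an arc $x\to y$ means that $x$ has the number of $y$. Numbers travel along with secrets, so the network grows. The protocol LNS (Learn New Secrets) forbids a call to an agent whose secret the caller already knows. On complete networks it still allows the optimum $2n-4$ [1]. On other networks it can fail altogether. In $a\to b\leftarrow c$, for example, whoever calls $b$ first never learns the third secret.

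The main theorem of [5] identifies the weakly connected graphs on which every execution fails. They form two families of trees, the bushes and the double bushes. The proof does not aim at short sequences, and on a directed path its bottom-up construction makes $n(n-1)/2$ calls. The same paper observes that $2n-4$ calls suffice on circles. Subsequent work has studied protocol conditions based on knowledge [6] and strengthenings of LNS [7]. We know of no earlier linear bound for all graphs on which LNS can succeed.

**Short successful sequences.** On a fixed network one reaches $2n-3$ by passing all secrets up a spanning tree and then repeating the calls in reverse. LNS never allows two agents to speak twice, so the secrets must return by another route. On $a\to b\to c\to d\to e$ we can use
$$ab;\ bc;\ cd;\ de;\quad ce;\ bd;\ ac.$$
Each of $a,b,c$ leaves the first phase with one number that she is still allowed to call. She waits until its owner knows everything. The general problem is to give every agent such a number without making agents wait for each other in a circle.

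Sometimes the first phase needs two strands. On $a\to b\leftarrow c\to x\to d\leftarrow e$ the sequence
$$cx;\ cb;\ xd;\ ab;\ ed;\quad ad;\ eb;\quad cd;\ xb$$
succeeds, again with $2n-3$ calls.

**Results.** Let $G$ be a weakly connected initial gossip graph with $n\ge2$ agents that is neither a bush nor a double bush.

- The two patterns above are enough to construct a successful LNS sequence of $2n-3$ calls on $G$ (Theorem 13). This also gives a short new proof of the hard direction of the theorem in [5].
- The shortest successful LNS sequence has $2n-4$ calls if $G$ has a ring or a kite, and $2n-3$ calls otherwise (Theorem 20). This is a counterpart for LNS of the four-cycle theorem.
- If no terminal is a cut node, rings and kites can be replaced by a simpler condition (Theorem 22). We also give explicit values for trees, graphs without cut nodes, and suns (Corollary 23).

We take the failure of LNS on bushes and double bushes from [5]. Our lower bound uses Labahn's decomposition of optimal schemes, and we include a proof of the part that we need.

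**Outline.** Section 2 contains the definitions and two basic procedures. Section 3 proves the bound $2n-3$. Section 4 characterizes the graphs on which one more call can be saved, and Section 5 concludes. The Appendix proves the lemma on optimal schemes.

## 2 Gossip graphs and call sequences

### 2.1 Gossip graphs

**Definition 1 (Gossip graph).** An *initial gossip graph* is a triple $G=(A,N,S)$, where $A$ is a finite set of agents, $S$ is the identity relation on $A$, and $S\subseteq N\subseteq A^2$. Agent $x$ has the numbers of the agents in $N_x=\{y\mid (x,y)\in N\}$ and the secrets of those in $S_x$, defined likewise. An *arc* $x\to y$, with *tail* $x$ and *head* $y$, is a pair $(x,y)\in N$ with $x\ne y$. A *terminal* is an agent without outgoing arcs.

The words *connected*, *component*, *cycle* and *cut node* ignore the directions of arcs. For a set of agents they refer to the induced subgraph. Two opposite arcs count as a cycle, and an *oriented tree* is a connected graph without cycles. **Throughout, $G$ is initial and connected, and $n=|A|\ge2$.**

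We write $X+x$ and $X-x$ for adding and removing an element. For $X\subseteq A$ let
$$\partial X=\{y\notin X\mid x\to y\text{ for some }x\in X\},$$
always computed in the initial graph. We call $X$ *open* if $\partial X\neq\emptyset$, and *live* if it is open or a singleton.

**Definition 2 (Bush, double bush [5]).** A *bush* is an oriented tree with exactly one terminal, where this terminal has in-degree at least two. A *double bush* is obtained from two disjoint oriented trees, each with at least two agents and exactly one terminal, by adding a new agent with an arc to each of the two terminals.

### 2.2 The protocol LNS

**Definition 3 (LNS sequence, success).** A *call* $xy$ replaces both $N_x$ and $N_y$ by their union, and both $S_x$ and $S_y$ by their union. It is *permitted* if $y\in N_x\setminus S_x$ just before the call. An *LNS sequence* is a sequence of calls, each permitted when it is made. Agent $x$ *knows $X$* if currently $S_x=X$, and she is an *expert* if she knows $A$. A sequence is *successful* if it makes all agents experts. We write $\ell(G)$ for the least length of a successful LNS sequence on $G$, with $\ell(G)=\infty$ if there is none.

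**Theorem 4 ([5]).** *$\ell(G)=\infty$ iff $G$ is a bush or a double bush.*

We use only the direction from right to left.

### 2.3 Elementary results

At any moment of a call sequence, we say that $x$ *points to* $y$ if $y\in\partial S_x$. We say that $x$ *leads to* $y$ if there is a chain of zero or more pointers from $x$ to $y$. The pointers of an agent change only when she takes part in a call.

**Lemma 5.**
1. *After any LNS sequence, $xy$ is permitted iff $x$ points to $y$. In particular, an LNS sequence remains one if arcs are added to $G$.*
2. *Suppose that after an LNS sequence there are $k$ experts and every agent leads to an expert. Then $n-k$ further permitted calls make the sequence successful.*

*Proof.* (1) The set $N_x$ consists of $S_x$ and the heads of all initial arcs with tail in $S_x$. This holds at the start and is preserved by unions.

(2) Treat the non-experts in order of increasing distance to an expert along pointers. Each calls the next agent on a shortest chain, who is an expert by then. No non-expert is involved in a call before her own turn, so her pointer is still available. ∎

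**Definition 6 (Cell, territory).** A set $C$ containing $v$ is a *cell with root $v$* if every component of $C-v$ has an arc to $v$. A *cell sequence from $v$* for a set $X$ is a partition of $X$ into cells $C_0,\dots,C_m$, with roots $v_0=v,v_1,\dots,v_m$, such that
$$v_i\in\partial(C_0\cup\dots\cup C_{i-1})\qquad(1\le i\le m).$$
The set $X$ is a *territory of $v$* if it has a cell sequence from $v$ in which all cells are live.

Cells and territories are connected. If $m\ge1$, the first cell has an arc to $v_1$.

**Lemma 7.**
1. *A connected set that contains $v$, but no head of an arc from $v$, is a cell with root $v$.*
2. *Let $C$ be a cell with root $v$. If $U$ is connected, is disjoint from $C$, and has an arc into $C$, then $C\cup U$ is a cell with root $v$.*
3. *Let $X$ be connected, let $v\in X$, and let $R$ be the set of agents reachable from $v$ by directed paths inside $X$. Then $X$ has a cell sequence from $v$ with root set $R$, in which each cell consists of its root and some components of $X\setminus R$.*

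*Proof.* (1) After removing $v$, each component is adjacent to $v$, and the connecting arc must enter $v$.

(2) A component of $(C\cup U)-v$ either contains a component of $C-v$ or equals $U$. In the second case the given arc ends in $v$.

(3) Order $R$ by distance from $v$. No arc goes from $R$ to $X\setminus R$, so each component of $X\setminus R$ has an arc into $R$. Assign the component to the head of one such arc. ∎

**Lemma 8 (Gathering).** *Let $W$ be connected and $t\in\partial W$. There is an LNS sequence of $|W|-1$ calls within $W$ after which the participants of the last call know $W$, and every agent of $W$ leads to $t$ through agents of $W$.*

We call this *gathering $W$ towards $t$*. The participants of the last call are the *holders*. If $|W|=1$, the only agent is the holder.

*Proof.* We use induction on $|W|$. Choose $v_0\in W$ with $v_0\to t$, and take a cell sequence $C_0,\dots,C_m$ from $v_0$ by Lemma 7.3. For $i=0,\dots,m$ do the following.

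- If $i>0$, let $v_{i-1}$ call $v_i$.
- For each component $U$ of $C_i-v_i$, gather $U$ towards $v_i$ and let a holder of $U$ call $v_i$.

After stage $i$, agent $v_i$ knows $C_0\cup\dots\cup C_i$. Hence all calls are permitted. There are $m+\sum_i(|C_i|-1)=|W|-1$ calls, and the last one, if any, involves $v_m$.

At the end, each root and each holder who called a root has the secret of $v_0$ and lacks that of $t$. These agents point to $t$. Any other agent lies in some component $U$, and when $U$ had been gathered she led to the corresponding root through $U$. Since then only the calling holder has changed within $U$. So she still leads to that holder or to the root. ∎

**Definition 9 (Collecting a cell).** Let $C$ be a cell with root $v$, and suppose that no agent of $C-v$ has been in a call. To *collect* $C$, treat the components $U$ of $C-v$ in turn: gather $U$ towards $v$, and let one holder, the *messenger* of $U$, call $v$.

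This takes $|C|-1$ permitted calls and gives $v$ all secrets of $C$.

**Lemma 10.** *After $C$ is collected, every agent of $C$ leads to $v$ or to a messenger. The following can also be arranged, simultaneously.*
1. *Given $e\in\partial C$ whose secret $v$ lacks, all messengers point to $e$.*
2. *Given $w$ in a component of $C-v$ with at least two agents, $w$ leads to $v$.*

*The chains in the first sentence and in item 2 use only pointers of non-messengers in $C-v$.*

*Proof.* For the first sentence, stop each chain from Lemma 8 if it meets a messenger.

For (1), choose an arc from $C$ to $e$. If its tail is not $v$, treat the component containing the tail first. All messengers then learn the secret of the tail.

For (2), consider the chain from $w$ to $v$ just after its component has been gathered. If the chain meets a holder, let $h$ be the first one it meets. Since $h$ points to $v$, we may continue directly to $v$, and we make the other holder the messenger. If the chain meets no holder, either choice works. ∎

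## 3 Success in $2n-3$ calls

The next two lemmas generalize the two sequences in the introduction.

**Lemma 11.** *Let $C$ be a live cell with root $v$, such that $W=A\setminus C$ is connected and $v\in\partial W$. Then $G$ has a successful LNS sequence of length $2n-3$.*

*Proof.* Collect $C$. If $|C|\ge2$, make the messengers point to some $e\in\partial C\subseteq W$. Gather $W$ towards $v$, and let a holder call $v$. These $n-1$ calls produce two experts. Every agent of $W$ leads to one of them, and by Lemma 10 so does every agent of $C$. Lemma 5.2 adds $n-2$ calls. ∎

**Lemma 12.** *Let $A$ be partitioned into a cell $L$ with root $l$, a cell $R$ with root $r$, and a connected set $M$ with $|M|\ge2$ and $l,r\in\partial M$. Then $G$ has a successful LNS sequence of length $2n-3$.*

*Proof.* Gather $M$ towards $l$. Let one holder call $l$ and the other call $r$. Then collect $L$ and $R$. Now $l$ and her last partner $l'$ know $M\cup L$, while $r$ and her last partner $r'$ know $M\cup R$. So the calls $l'r;\,r'l$ are permitted and produce four experts. The number of calls so far is
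$$(|M|-1)+2+(|L|-1)+(|R|-1)+2=n+1.$$

Consider a holder of $M$, or a messenger of $L$ or $R$, who is not an expert. She has all secrets of $M$ and lacks those of $L$ or those of $R$, so she points to $l$ or $r$. Every other agent leads to such a holder or messenger, or to an expert, by Lemmas 8 and 10. Lemma 5.2 adds $n-4$ calls. ∎

**Theorem 13.** *If $G$ is neither a bush nor a double bush, then it has a successful LNS sequence of length $2n-3$. Such a sequence can be found in polynomial time.*

*Proof.* **(Case 1: $G$ is an oriented tree.)** If a terminal $t$ has in-degree one, apply Lemma 11 to $C=\{t\}$. So assume that all terminals have in-degree at least two. As $G$ is not a bush, it has at least two terminals.

Distinct terminals $l,r$ are not adjacent. Deleting the first and last arcs of the path between them leaves three components $L\ni l$, $M$ and $R\ni r$. Here $l,r\in\partial M$, and $L,R$ are cells by Lemma 7.1. If $|M|\ge2$ for some choice of $l,r$, apply Lemma 12.

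Otherwise, for any two terminals there is an agent whose only neighbours are these two. Three terminals would then lie on a cycle, so there are exactly two. Each of $L,R$ has exactly one terminal and at least two agents. Hence $G$ is a double bush, which was excluded.

**(Case 2: $G$ has a cycle.)** By Lemma 5.1 we may delete arcs until $G$ is a spanning tree plus one arc. Let $Z$ be its unique cycle. At least two agents are heads of arcs of $Z$.

Suppose that one such head $u$ has no outgoing arc outside $Z$. We choose distinct arcs $e,f$ of $Z$ that run the same way around $Z$, with $f$ entering $u$.

- If an arc of $Z$ leaves $u$, let $e$ be that arc and $f$ the arc of $Z$ entering $u$.
- Otherwise two arcs of $Z$ enter $u$, and they run opposite ways. Let $e$ be any arc of $Z$ with another head, and choose $f$ accordingly.

Deleting $e$ and $f$ leaves two components. One of them, $C$, contains $u$ and the tail of $e$. The other contains the head of $e$ and the tail of $f$. So $C$ is open, and it is a cell with root $u$ by Lemma 7.1. Lemma 11 applies.

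In the remaining case, two agents of $Z$ have outgoing arcs outside $Z$. Follow these arcs, and further outgoing arcs, until terminals $l$ and $r$ are reached. They lie in different trees attached to $Z$. Let $L$ consist of $l$ and the agents that $l$ separates from $Z$, and define $R$ likewise. These are disjoint cells. The remaining set $M$ is connected, contains $Z$, and has arcs to $l$ and $r$. Lemma 12 applies.

All steps, including those of Section 2.3, need only polynomially many graph searches. ∎

## 4 Graph characterization of the shortest length

We first show that rings and kites allow $2n-4$ calls, and then that no other graphs do. The last subsection simplifies the condition for graphs in which no terminal is a cut node.

### 4.1 Where $2n-4$ calls suffice

**Definition 14 (Ring, kite).** A *ring* is a partition of $A$ into a territory $X$ of an agent $p$ and a territory $Y$ of an agent $q$, such that
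$$|X|,|Y|\ge2,\qquad q\in\partial X,\qquad p\in\partial Y.$$
A *kite* is a partition of $A$ into a connected set $W$, a singleton $X=\{p\}$, and a live territory $Y$ of an agent $q$, such that
$$|W|\ge2,\qquad p,q\in\partial W,\qquad p\to q.$$

For example, the directed four-cycle has a ring. The graph consisting of $z\to p\to q$ and $z\to w\to q$ has no ring, but it has a kite with $W=\{z,w\}$.

**Proposition 15.** *If $G$ has a ring or a kite, then $\ell(G)\le2n-4$.*

*Proof.* Fix cell sequences with live cells for $X$ and $Y$. Call an agent *principal* if she is a root or, in a kite, a member of $W$. For each cell $C$ with $|C|\ge2$, choose $e(C)\in\partial C$, principal if possible.

If $e(C)$ is not principal, it is a non-root member of another cell $C^+$, and $|C^+|\ge2$. The partial map $C\mapsto C^+$ may have cycles. A cell on such a cycle is called *cyclic*.

**(Step 1: cyclic cells.)** We claim that we may assume the following: for every cyclic $C$, the agent $e(C)$ lies in a component of size at least two of $C^+$ minus its root.

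Suppose that this fails for $C$. Let $u,u'$ be the roots of $C,C^+$, and let $w=e(C)$. Then $\{w\}$ is a component of $C^+-u'$, so $w\to u'$.

Neither $\partial C$ nor $\partial C^+$ contains a principal agent. In contrast, a first cell of size at least two has an arc to the second root or, if it is a whole territory, to a principal agent outside that territory. Hence neither $C$ nor $C^+$ is a first cell, and $O=A\setminus(C\cup C^+)$ contains $p$ and $q$.

Every arc that enters a root from outside its cell has its tail in $O$. By Definitions 6 and 14 it follows that $O$ is connected and has arcs to $u$ and $u'$. By Lemma 7.2, $Y'=(C^+-w)\cup O$ is a cell with root $u'$, and $u\in\partial Y'$. Also $X'=C+w$ is a territory of $u$, with cells $C,\{w\}$, and $u'\in\partial X'$.

Thus $X',Y'$ form a ring. Each of its three cells has an arc to the root of another, so none is cyclic. Replacing the given ring or kite by this one proves the claim.

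**(Step 2: the first $n$ calls.)** Collect every cell $C$ so that its messengers point to $e(C)$. For each cyclic $C$, also arrange that $e(C)$ leads to the root of $C^+$. Lemma 10 allows this, because a cell has at most one cyclic predecessor.

Then let $p$ call the other roots of $X$ in order, and let $q$ call the other roots of $Y$ in order. These calls are permitted by Definition 6. So far there have been $|X|+|Y|-2$ calls, and now $p$ knows $X$ and $q$ knows $Y$.

- In a ring, the last partners $p'$ of $p$ and $q'$ of $q$ also know $X$ and $Y$, respectively. Continue with $p'q;\,q'p$.
- In a kite, gather $W$ towards $p$, with holders $w_1,w_2$. Continue with $pq;\,w_1p;\,w_2q$.

In both cases we have made $n$ permitted calls and obtained four experts, including $p$ and $q$.

**(Step 3: the remaining calls.)** Call an agent *good* if she now leads to an expert. In a kite, all agents of $W$ are good by Lemma 8.

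In either territory, a root $v_i$ with $0<i<m$ points to $v_{i+1}$. If $m>0$, the last root $v_m$ is an expert in a ring. In a kite she knows the open set $Y$, and so points into $W+p$. Hence all principal agents are good.

By Lemma 10, all agents of a cell $C$ with $|C|\ge2$ are good provided that $e(C)$ is good. This is the case if $e(C)$ is principal, and by Step 2 also if $C$ is cyclic. Iterating $C\mapsto C^+$ always reaches one of these two situations. Working backwards, all agents are good, and Lemma 5.2 adds $n-4$ calls. ∎

### 4.2 Where $2n-4$ calls do not suffice

A sequence of $2n-4$ calls need not have the shape used above. To extract a ring or a kite from an arbitrary one, we use the causal order of its calls.

**Definition 16 (Link, early call).** Fix a successful call sequence, and regard different occurrences of calls as different objects. For each agent, draw a *link* from each of her calls to her next call. Write $c\le c'$ if there is a directed path of zero or more links from $c$ to $c'$. A call is *early* if it lies below the last call of every agent in this order.

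After a call $c$, its participants have the secret of $x$ iff the first call of $x$ is $\le c$. So every agent's first call is early. Any call below an early call is also early.

The next lemma is independent of numbers and of LNS. It combines the classical lower bound with part of Labahn's description of optimal schemes [11]. It is proved in the Appendix.

**Lemma 17.** *A successful sequence with at most $2n-4$ calls has exactly $2n-4$ calls, and no agent's last call is early. Moreover:*
1. *The early calls, viewed as edges on $A$, form a forest with at least two trees. Each tree has at least two agents and contains exactly one maximal early call.*
2. *Let $z$ take part in a non-maximal early call. If her next call is not early, then her partner in that call is already an expert.*

We call the agent sets of these trees *groups*. The two participants of the maximal early call of a group are its *ports*. After that call they know the group.

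**Lemma 18.** *For a successful LNS sequence of $2n-4$ calls, the following hold.*
1. *If $pq$ is the maximal early call of a group $P$, then $P$ is the disjoint union of a live territory $K_p$ of $p$ and a live territory $K_q$ of $q$, with $q\in\partial K_p$. If $P$ is open, it is a territory of each of its ports.*
2. *If $A$ is partitioned into two non-empty unions of groups $U,V$, then $\partial U\cup\partial V$ contains at least two ports.*

*Proof.* (1) For an early call $c$, let $K(c)$ be the set its participants know afterwards. The early calls are downward closed and form a forest, so the two sets merged in $c$ are disjoint. Each is a singleton or equals $K(c_0)$ for a non-maximal early call $c_0<c$.

We first show that $K(c)$ is open if $c$ is early and non-maximal. Suppose that both links from $c$ go to early calls. Both then extend to paths to the maximal early call of the group. Where these paths first meet again, an early call merges two sets containing $K(c)$. This contradicts disjointness. So by Lemma 17.2, some participant $z$ of $c$ has her next call with an expert. An expert is not permitted to call. Hence $z$ is the caller, and $K(c)$ is open.

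Next we show by induction that, for early $c$, an open $K(c)$ is a territory of both participants. Let $c=xy$ merge $K_x$ and $K_y$. By the previous paragraph and the induction hypothesis, these are live territories of $x$ and $y$. Also $y\in\partial K_x$.

Concatenating their cell sequences makes $K(c)$ a territory of $x$. For $y$, add $K_x$ to the first cell of $K_y$, using Lemma 7.2. The enlarged cell either has an arc to the second root or equals $K(c)$, so it is open. This completes the induction. Taking $c=pq$ gives (1).

(2) Call a call *crossing* if it joins an agent of $U$ to one of $V$. No crossing call is early, yet every agent's last call lies above a crossing call. So there are at least two minimal crossing calls. They are incomparable, and therefore have no participant in common.

Before a minimal crossing call, each participant has only secrets from her own side. Thus the callee lies in $\partial U\cup\partial V$, and neither participant is an expert. By Lemma 17.2, an agent who is not a port has her first non-early call with an expert, and is an expert from then on. Hence both callees are ports. ∎

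**Proposition 19.** *If $\ell(G)\le2n-4$, then $\ell(G)=2n-4$ and $G$ has a ring or a kite.*

*Proof.* Take a shortest successful LNS sequence. It has $2n-4$ calls by Lemma 17. Define a directed graph $D$ on its groups, with an arc from $P$ to $P'$ if $\partial P$ contains a port of $P'$. Let $\mathcal Z$ be a strongly connected component of $D$ that no arc leaves.

For each weak component of $D-\mathcal Z$, call the union of its groups an *outer set*. An outer set $W$ is connected and has at least two agents. No arc of $D$ enters it from outside, and all arcs of $D$ that leave it end in $\mathcal Z$. Lemma 18.2, applied to $W$ and its complement, therefore gives:
$$\partial W\text{ contains two distinct ports of groups in }\mathcal Z.\tag{$*$}$$

**(Case 1: $\mathcal Z$ is a single group.)** Write this group as $K_p\cup K_q$, as in Lemma 18.1. There is at least one outer set, and by $(*)$ each has arcs to both $p$ and $q$. Keep one outer set $W$ aside and add all the others to the first cell of $K_p$. If that cell grows, it has an arc to $q$. So we obtain a territory $X$ of $p$ with $q\in\partial X$.

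If $X=\{p\}$, then $W,X,K_q$ form a kite. Otherwise add $W$ to the first cell of $K_q$. That cell then has an arc to $p$, and we have a ring.

**(Case 2: $\mathcal Z$ has at least two groups.)** Take a spanning tree of $\mathcal Z$ directed away from some group $P$. Choose an arc $P'\to P$ of $\mathcal Z$, and delete the tree arc entering $P'$. This leaves two directed trees, with top groups $P$ and $P'$. Each has an arc to the top group of the other.

Every group of $\mathcal Z$ now has a chosen incoming arc, and we choose a port that witnesses it. The group is open, so it is a territory of that port. Concatenate the cell sequences along each tree, parents before children. This gives a ring on the union of the groups in $\mathcal Z$, with liveness understood in $G$.

Finally, for each outer set $W$ choose two ports as in $(*)$, and add $W$ to the cell containing one of them. By Lemma 7.2 it only remains to check that enlarged cells are open.

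This is clear if the other port lies in a different cell. Otherwise the original cell contains both ports of its group, so it is the first cell of that group. It then has an arc to the second cell of the group or, if there is none, to another group of $\mathcal Z$. The head of this arc stays outside the enlarged cell. So $G$ has a ring. ∎

We can now state the main result.

**Theorem 20.** *Let $G$ be a weakly connected initial gossip graph with $n\ge2$ agents. Then*
$$\ell(G)=\begin{cases}\infty&\text{if $G$ is a bush or a double bush},\\ 2n-4&\text{if $G$ has a ring or a kite},\\ 2n-3&\text{otherwise.}\end{cases}$$

*Proof.* The first line is the right-to-left direction of Theorem 4. The second follows from Propositions 15 and 19, and the third from Theorem 13 and Proposition 19. ∎

### 4.3 Where no terminal is a cut node

**Definition 21 (Split).** A *split* is a partition of $A$ into two connected sets, each with at least two agents. It is *two-way* if arcs cross it in both directions. It is *small* if one side consists of two agents, both of whom are heads of arcs from the other side.

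**Theorem 22.** *If $\ell(G)=2n-4$, then $G$ has a two-way split or a small split. The converse holds if no terminal of $G$ is a cut node.*

*Proof.* A ring is a two-way split. A kite with $Y=\{q\}$ gives the small split $W,\{p,q\}$. In any other kite, $Y$ has an arc into $W$ or an arc to $p$. These give the two-way splits $W,\,Y+p$ and $W+p,\,Y$, respectively.

For the converse, a small split is a kite with $Y=\{q\}$. So suppose that there is a two-way split $X,Y$. Choose it together with $p\in\partial Y$ and $q\in\partial X$ so that as many of $p,q$ as possible are terminals. By symmetry it suffices to show that $X$ is a territory of $p$.

If $p$ is a terminal, then $X$ is a single open cell. Otherwise take the cell sequence from $p$ given by Lemma 7.3. Suppose that some cell $C$, with root $t$, is not live. Any arc from $t$ would end in $Y$ or in another root, and so would leave $C$. Hence $t$ is a terminal, and $t\neq p$.

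Let $U$ be a component of $C-t$. Its only neighbour in $X\setminus U$ is $t$, because no arc leaves $C$ and no root has an arc into $U$. Since $t$ is not a cut node, $U$ has a neighbour in $Y$. So $X\setminus U$ and $Y\cup U$ form a split, with $p$ and $t$ on the first side.

We have $t\in\partial(Y\cup U)$. We also have $q\in\partial(X\setminus U)$, as no arc leaves $C$. This two-way split, with $t$ in place of $p$, contradicts our choice. ∎

The hypothesis on terminals cannot be dropped. The graph
$$s\to t\leftarrow x\leftrightarrow x'\to t'\leftarrow s'$$
has exactly one two-way split, between $x$ and $x'$. The only cell sequence from $x$ for $\{s,t,x\}$ is $\{x\},\{s,t\}$, and $\{s,t\}$ is not live. So there is no ring. There is no kite either, since the underlying simple graph is a path. Hence LNS needs nine calls. If the LNS condition is lifted, the eight calls $st;s't';xt;x't';tx';t'x;st;s't'$ suffice.

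A *sun* is a graph whose non-terminals induce a strongly connected graph. On suns, every maximal LNS sequence is successful [5]. All strongly connected graphs are suns.

**Corollary 23.**
1. *If $G$ is an oriented tree other than a bush or a double bush, then $\ell(G)=2n-3$.*
2. *If $n\ge4$ and $G$ has no cut node, then $\ell(G)=2n-4$.*
3. *If $n\ge4$ and $G$ is a sun, then $\ell(G)=2n-3$ if its underlying simple graph is a star, and $\ell(G)=2n-4$ otherwise.*

*Proof.* (1) A split of an oriented tree is crossed by only one arc, so it is neither two-way nor small.

(2) A connected graph without cut nodes has an ordering $x_1,\dots,x_n$ in which all initial and final segments are connected (an $st$-numbering [12]). Consider the splits after positions $2,\dots,n-2$, and suppose that none is two-way.

The splits after positions $i-1$ and $i$ are crossed by a common arc, as $x_i$ is not a cut node. So all these splits are crossed in the same direction. After reversing the order if necessary, that direction is forwards. Both $x_{n-1}$ and $x_n$ have neighbours among the first $n-2$ agents, so the last split is small.

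(3) No terminal of a sun is a cut node, and a star has no split. Any other connected graph on at least four agents has two arcs without a common endpoint. Extend them to the two sides of a split. Each side contains a non-terminal, so the split is two-way. ∎

## 5 Conclusions and further research

**Conclusions.** For weakly connected initial gossip graphs with $n\ge2$ agents, the shortest successful LNS sequences have the following lengths.

| Graph | $\ell(G)$ | Reference |
|---|---|---|
| bush or double bush | $\infty$ | [5] |
| has a ring or a kite | $2n-4$ | Theorem 20 |
| any other graph | $2n-3$ | Theorem 20 |

**Relevance.** No successful sequence has fewer than $2n-4$ calls, even on a complete network without any protocol restriction. So whenever LNS can succeed at all, the missing numbers and the LNS condition together cost at most one call. This concerns the best execution: our sequences are chosen with knowledge of the whole graph.

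**Further research.** Theorem 13 finds, in polynomial time, a sequence within one call of the optimum. We have not determined the complexity of deciding whether an arbitrary graph has a ring or a kite. It would also be interesting to know the least number of rounds when disjoint LNS calls may be made in parallel.

## Appendix

We prove Lemma 17. The division of the calls into three parts is due to Labahn [11]; see also [4, Sections 3.6 and 3.7]. The idea of counting the components formed by the middle calls goes back to Baker and Shostak [2].

**Early, middle and late calls.** A call is *late* if it is $\ge$ every early call. Every agent's last call is late, and any call above a late call is late. After a late call both participants are experts.

Let $s_1,\dots,s_k$ be the maximal early calls and $t_1,\dots,t_d$ the minimal late calls. A call is early iff it is $\le$ every $t_j$, and late iff it is $\ge$ every $s_i$.

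Viewed as edges on $A$, the early calls cover all agents, and each component contains some $s_i$. So there are at least $n-k$ early calls. Likewise there are at least $n-d$ late calls.

A call that is both early and late would be the greatest early call and the least late call. This would give $k=d=1$ and at least $2n-3$ calls in total. So there is no such call. In particular $k\ge2$, no last call is early, and no first call is late. The number $\mu$ of remaining, *middle*, calls satisfies
$$\mu\le(2n-4)-(n-k)-(n-d)=k+d-4.\tag{1}$$
Each $s_i$ has two outgoing links, each $t_j$ has two incoming links, and each middle call has two of each.

**The graph $\Gamma$.** Take the $s_i$, the middle calls and the $t_j$ as vertices. Take as edges the links that leave an $s_i$ or a middle call and enter a middle call or a $t_j$. Every directed path of links from an $s_i$ to a $t_j$ lies in this graph.

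Both outgoing links of $s_i$ start such a path. Otherwise the call at the end of one of them would be $\le$ every $t_j$, contradicting the maximality of $s_i$. Dually, both incoming links of $t_j$ end such a path.

Split each $s_i$ into two *sources* and each $t_j$ into two *sinks*, each with one link. A component now contains a source iff it contains a sink. Discard the components with neither, and call the result $\Gamma$.

Let $\mu'\le\mu$ be the number of middle calls in $\Gamma$. Of the $4\mu'$ link ends at these calls, let $\rho$ belong to links outside $\Gamma$. Counting degrees and using (1), we get
$$|V(\Gamma)|-|E(\Gamma)|=(2k+2d+\mu')-\tfrac12(2k+2d+4\mu'-\rho)=k+d-\mu'+\tfrac\rho2\ \ge\ 4.\tag{2}$$
The left side equals $\gamma-\beta$, where $\gamma$ is the number of components of $\Gamma$ and $\beta$ is the dimension of its undirected cycle space.

**There are at most four components.** Suppose that $\gamma\ge5$. Let $\mathcal P_i$ be the set of components containing the two sources of $s_i$. Let $\mathcal Q_j$ be the set of components containing the two sinks of $t_j$. Each of these two families covers all components. Since $s_i\le t_j$, every $\mathcal P_i$ meets every $\mathcal Q_j$.

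If two of the $\mathcal P_i$ were disjoint, their union would contain every $\mathcal Q_j$, giving $\gamma\le4$. So the $\mathcal P_i$ intersect pairwise. They have at most two elements each and cover at least five components, so they have a common element $H_0$.

Call the other components $H_1,\dots,H_m$, where $m=\gamma-1\ge4$. Every pair $\{H_0,H_a\}$ occurs among the $\mathcal P_i$. It follows that every $\mathcal Q_j$ contains $H_0$.

For each $a\in\{1,\dots,m\}$ choose $t_j$ with $\mathcal Q_j=\{H_0,H_a\}$, and let $y_a$ be its sink in $H_0$. The link into $y_a$ comes from a call that is not late, so some $s_i$ is not $\le$ that call. This $s_i$ must reach $t_j$ through the other sink, and hence $\mathcal P_i=\{H_0,H_a\}$. Let $x_a$ be its source in $H_0$.

For $a\ne b$, the sets $\{H_0,H_a\}$ and $\{H_0,H_b\}$ share only $H_0$. Therefore
$$x_a\text{ has a directed path to }y_b\quad\text{iff}\quad a\ne b.\tag{3}$$

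For $2\le b\le m$, let $\Gamma_b$ be the union of all directed paths from $\{x_1,\dots,x_m\}$ to $\{y_1,\dots,y_b\}$. The graph $\Gamma_2$ contains every $x_a$, and it is connected because $x_3$ reaches both $y_1$ and $y_2$. So every $\Gamma_b$ is connected.

Let $b\ge3$. Consider the vertices that reach $y_b$ and are reached from every $x_a$ with $a\ne b$. The sink $y_b$ is one of them. Choose such a vertex $z$ that is minimal for reachability. Then $z\notin\Gamma_{b-1}$, for otherwise $z$ would reach some $y_a$ with $a<b$, contradicting (3).

By minimality, the paths from these $x_a$ to $z$ do not all end with the same edge. Take two with different last edges, and join their starting points inside $\Gamma_{b-1}$. This yields a cycle through $z$ in $\Gamma_b$. So the cycle space grows at each step from $\Gamma_{b-1}$ to $\Gamma_b$. Hence $\beta\ge m-2=\gamma-3$, which contradicts (2).

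**Equality.** We have shown that $\gamma\le4$, so equality holds in (2). Thus $\mu'=\mu=k+d-4$ and $\rho=0$. By (1), the sequence has exactly $2n-4$ calls, of which exactly $n-k$ are early.

The early calls form at most $k$ components on $A$. They must therefore form a forest of exactly $k$ trees, each containing one $s_i$. This proves item 1.

Equality also shows that every link entering a middle call or a $t_j$ belongs to $\Gamma$. A link leaving a non-maximal early call does not belong to $\Gamma$. So if it enters a call $c'$ that is not early, then $c'$ is a non-minimal late call. The other incoming link of $c'$ then comes from a late call, and the agent on that link is already an expert. This proves item 2. ∎
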